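\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\suc}{Success}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\mge}{\succcurlyeq}
\newcommand{\mle}{\preccurlyeq}
\newcommand{\cpge}{\succcurlyeq_{\mathrm{CP}}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cWt}{\widetilde{\mathcal{W}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
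\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{Rounding the meta-converse for channel simulation\\ one message at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short inductive proof of a theorem of Oufkir, Fawzi and Berta. For finite alphabets and dimensions, it states that the non-signaling meta-converse for one-shot channel simulation can be attained up to a factor $1-\mathrm{e}^{-1}$, using shared randomness for classical channels and shared entanglement for classical-quantum channels. The proof involves a single shared sample: at the price of one more message, any code can be mixed, with weight $1/M$, with any non-signaling strategy of size $M$. This yields the full factor $1-(1-1/M)^{M'}$ for $M'$ messages, as an operator inequality and in both settings at once. With a weak measurement, the same induction covers entanglement-assisted simulation of fully quantum channels. There it gives the weaker factor $M'/(M'+M-1)$, without convex splitting or a minimax theorem.
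\end{abstract}


\section{Introduction}

\subsection{Motivation}

In channel simulation, Alice and Bob must imitate a noisy channel $W$, and Alice may send only one of $M$ noiseless messages. With free shared randomness, the asymptotic cost of a classical channel is its capacity~\cite{BSST}. For a single use, one bounds the best success probability by granting the parties arbitrary non-signaling (NS) correlations. This \emph{meta-converse} is a linear program for classical channels and a semidefinite program for quantum ones~\cite{CLMW,DW,FWTB,CRBT}.

Oufkir, Fawzi and Berta~\cite{OFB} proved that the relaxation loses little, as Barman and Fawzi~\cite{BF} had done for channel coding. Their main theorem is that for all positive integers $M$ and $M'$,
\begin{equation}\label{eq:main}
  \suc(W,M')\ \ge\ \left[1-\left(1-\frac1M\right)^{M'}\right]\suc^{\NS}(W,M).
\end{equation}
The left side refers to shared randomness (SR) for classical channels, and to entanglement assistance (EA) for classical-quantum (CQ) channels. They derive~\eqref{eq:main} from a stronger inequality between the simulated channels, and they show that the factor is optimal for shared randomness.

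Their proof first reduces the non-signaling program to a smaller one, and then analyzes rejection sampling~\cite{vN,JRS,CRBT} on $M'$ shared samples. For classical channels, it computes the law of the selected sample. For CQ channels, it builds flagged purifications, applies Uhlmann's theorem and expands an $M'$-fold tensor power. The part of the reduction that is needed has a known one-line proof; see \cite{DW} and \cite[Section~2.1]{BC}. Can the analysis of the $M'$ samples be avoided as well? We show that it is enough to look at one.

\subsection{Overview of results}

Instead of designing a code of size $M'$, we improve an arbitrary code by one message.

\begin{itemize}
\item Consider classical channels with SR, or CQ channels with EA. Suppose that a code of size $n$ synthesizes $T$, and that an NS strategy of size $M$ synthesizes $\Wt$. Then a code of size $n+1$ synthesizes exactly
\[
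  \frac1M\,\Wt+\left(1-\frac1M\right)T
\]
(Proposition~\ref{prop:step}). Induction gives~\eqref{eq:main} together with the inequality between channels (Theorem~\ref{thm:main}). These are the rounding guarantees of \cite[Propositions~2.1 and~4.1, Corollaries~2.2 and~4.2]{OFB}. The argument has no tensor power, no first accepted index and no failure state to keep track of.

\item Because the initial code is arbitrary, the step also compares consecutive \emph{optimal} values. Each further message closes at least a fraction $1/M$ of the remaining gap to $\suc^{\NS}(W,M)$ (Corollary~\ref{cor:gap}).

\item For fully quantum channels with EA, the same step works with a weak measurement. It gives the factor $M'/(M'+M-1)$ in the completely positive order, where $M$ and $M'$ count classical messages (Theorem~\ref{thm:quantum}). At equal sizes, the EA success probability in diamond distance is therefore at least half of the NS one. This contains the fidelity bound of \cite[Propositions~5.1 and~5.2]{OFB}, which was obtained from the convex split lemma~\cite{ADJ} and a minimax theorem~\cite{CJT}. The proof of~\eqref{eq:main} does not depend on this part.
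\end{itemize}

Several ingredients are known, and we prove each of them where it is used. The acceptance test is that of rejection sampling, and its quantum form is the standard steering measurement~\cite{HJW,JRS}. Unrolling the induction of Theorem~\ref{thm:main} gives back the rejection sampler, so what we simplify there is the proof and not the protocol. The passage from channels to success probabilities and the tightness argument are those of~\cite{OFB}, the latter following~\cite{CLMW}. The recursion in Corollary~\ref{cor:gap} has the form familiar from greedy submodular maximization~\cite{NWF}, which underlies~\cite{BF}.

Weak measurements were combined with rejection sampling by Kundu and Lalonde~\cite{KL}, who use them to protect a reused entangled state when the input is classical. We use them to protect a quantum input. For quantum channels, Berta and Cheng \cite[Lemma~3]{BC} give an explicit protocol based on one joint measurement, whose guarantee in our setting is fidelity $1-(M-1)/M'$. Lin, Li and Li \cite[Theorem~4.2]{LLL} round the NS fidelity, and a further relaxation of it, with a loss polynomial in the blocklength. To our knowledge, the step for an arbitrary code and Theorem~\ref{thm:quantum} are new.

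\subsection{Notation}

All alphabets and dimensions are finite, and $[n]=\{1,\dots,n\}$. We write $\mge$ for the positive semidefinite order and set $\|\cdot\|_{\Tr}=\frac12\|\cdot\|_1$. Probability distributions are identified with diagonal states. For them, $\mge$ is the pointwise order and $\|\cdot\|_{\Tr}$ gives the total variation distance.

Let $\sigma=\sum_y q_y\proj{y}$ be the spectral decomposition of a state on $B$, with all $q_y>0$, and let $B'$ be a copy of its support. Put $\ket{\sigma}_{B'B}=\sum_y\sqrt{q_y}\,\ket{y}\ket{y}$. Inverses are taken on the support, and transposes in the basis $\{\ket{y}\}$. Every operator $\Lambda$ on $B'$ satisfies
\begin{equation}\label{eq:steer}
  \Tr_{B'}\big[(\Lambda\otimes\dI)\proj{\sigma}\big]
  =\sum_{y,z}\sqrt{q_yq_z}\,\bra{z}\Lambda\ket{y}\;\ket{y}\!\bra{z}
  =\sigma^{1/2}\Lambda^{\top}\sigma^{1/2}.
\end{equation}


\section{Simulation of classical and classical-quantum channels}\label{sec:cq}

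\subsection{Shared-randomness and entanglement assistance}

In this section a channel is a family $W=(W_x)_{x\in\mathcal X}$ of states on $B$. We treat two settings together.

In the \emph{classical setting}, all operators on $B$ are diagonal in a fixed basis. A code of size $n$ consists of a shared random variable $s\sim p$, stochastic encoders $\mathcal E_s$ and stochastic decoders $\cD_s$. It synthesizes the channel
\[
  T_x(y)=\sum_s p(s)\sum_{m\in[n]}\mathcal E_s(m|x)\,\cD_s(y|m).
\]
In the \emph{CQ setting}, a code of size $n$ consists of a shared state $\eta_{K'K}$, POVMs $\{E^m_x\}_{m\in[n]}$ on $K'$ and decoding channels $\cD_m$ from $K$ to $B$. It synthesizes
\[
  T_x=\sum_{m\in[n]}\cD_m\big(\Tr_{K'}[(E^m_x\otimes\dI)\,\eta]\big).
\]
In either setting, $\suc(W,n)$ is the supremum of $1-\max_x\|T_x-W_x\|_{\Tr}$ over codes of size $n$. Thus it stands for $\suc^{\SR}$ in the first setting and for $\suc^{\EA}$ in the second.

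\subsection{Non-signaling assistance}

An NS strategy of size $M$ is a box into which Alice puts $x$ and Bob puts $j\in[M]$. It returns $i\in[M]$ to Alice and the system $B$ to Bob. Formally, it is a family of operators $N(i|x,j)\mge0$ on $B$ such that
\[
  \sigma_j:=\sum_i N(i|x,j)\ \text{ is a state independent of }x,
  \qquad \Tr N(i|x,j)\ \text{ is independent of }j.
\]
Alice sends $i$ and Bob enters $j=i$, which synthesizes the channel $\Wt_x=\sum_iN(i|x,i)$. The supremum of $1-\max_x\|\Wt_x-W_x\|_{\Tr}$ over these strategies is $\suc^{\NS}(W,M)$.

A code becomes such a box if its decoder is run on $j$ in place of the message $i$. Indeed, summing over $i$ then removes the encoder, and taking the trace removes the decoder. Hence\footnote{In \cite[Corollaries~2.2 and~4.2]{OFB} this upper bound is displayed for two arbitrary sizes. It needs $M'\le M$, as the noiseless bit with $M=1$ and $M'=2$ shows.}
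\begin{equation}\label{eq:upper}
  \suc(W,M)\le\suc^{\NS}(W,M).
\end{equation}

For rounding we need only one property of a box. The state $\sigma=\frac1M\sum_j\sigma_j$, which Bob obtains by entering a uniform guess of the message, satisfies
\begin{equation}\label{eq:feasible}
  \Wt_x\ \mle\ \sum_{i,j}N(i|x,j)\ =\ M\sigma\qquad\text{for all }x.
\end{equation}
We call a channel $\Wt$ \emph{feasible of size $M$} if there is a state $\sigma$ with $\Wt_x\mle M\sigma$ for all $x$. These are the feasible points of the meta-converse programs \cite[(2) and (7)]{OFB}, where $M\sigma$ is called $\zeta$ or $V_B$. We round every feasible channel, so our results apply both to those programs and to NS strategies.

\subsection{Rounding}

\begin{proposition}[One more message]\label{prop:step}
In either setting, let $\Wt$ be feasible of size $M$, and let $T$ be synthesized by a code of size $n$. Then $\frac1M\Wt+\left(1-\frac1M\right)T$ is synthesized by a code of size $n+1$.
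\end{proposition}

The new message tells Bob to output a shared sample of $\sigma$.

\begin{proof}
We extend the given code as follows.

\paragraph{Shared resource} Independently of the old resource, the parties share a sample $Y\sim\sigma$ in the classical setting, or one copy of $\ket{\sigma}_{B'B}$ in the CQ setting.

\paragraph{Encoding} By feasibility, $\Lambda_x=\frac1M\big(\sigma^{-1/2}\,\Wt_x\,\sigma^{-1/2}\big)^{\top}$ lies between $0$ and $\dI$. Alice applies the test $\{\Lambda_x,\dI-\Lambda_x\}$ to her new share and accepts on the first outcome. Classically, this means accepting with probability $\Wt_x(Y)/(M\sigma(Y))$. If she accepts, she sends $n+1$. Otherwise she runs the old encoder.

\paragraph{Decoding} On message $n+1$, Bob outputs his new share. Otherwise he runs the old decoder.

\medskip
Acceptance contributes $\sigma^{1/2}\Lambda_x^{\top}\sigma^{1/2}=\Wt_x/M$ to the output. This is immediate classically, and is~\eqref{eq:steer} in the CQ setting. Taking the trace shows that Alice rejects with probability $1-1/M$. The old resource is independent of the test, so rejection contributes $(1-1/M)\,T_x$.
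\end{proof}

\begin{theorem}[\cite{OFB}]\label{thm:main}
Let $M,M'\ge1$ be integers, and put $\alpha_n=1-(1-1/M)^n$. In either setting, for every feasible $\Wt$ of size $M$, some code of size $M'$ synthesizes a channel $T$ with
\[
  T_x\ \mge\ \alpha_{M'}\,\Wt_x\qquad\text{for all }x.
\]
Consequently, $\suc(W,M')\ge\alpha_{M'}\suc^{\NS}(W,M)$ for every channel $W$.
\end{theorem}

\begin{proof}
With one message, Bob outputs $\sigma\mge\Wt_x/M=\alpha_1\Wt_x$. Since $\frac1M+(1-\frac1M)\alpha_n=\alpha_{n+1}$, Proposition~\ref{prop:step} gives the first claim by induction.

Next, let $\tau,\widetilde\omega,\omega$ be states with $\tau\mge\alpha\widetilde\omega$, where $0\le\alpha\le1$. Write
$\tau-\omega=\alpha(\widetilde\omega-\omega)+(\tau-\alpha\widetilde\omega)-(1-\alpha)\omega$.
Both $\tau-\alpha\widetilde\omega$ and $(1-\alpha)\omega$ are positive with trace $1-\alpha$, so the triangle inequality gives
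\begin{equation}\label{eq:transfer}
  1-\|\tau-\omega\|_{\Tr}\ \ge\ \alpha\,\big(1-\|\widetilde\omega-\omega\|_{\Tr}\big).
\end{equation}
Apply this to $T_x,\Wt_x,W_x$ and minimize over $x$. The second claim follows, because every NS strategy synthesizes a feasible channel by~\eqref{eq:feasible}.
\end{proof}

This completes the proof of~\eqref{eq:main}. Since $\alpha_{M'}\ge1-\mathrm{e}^{-M'/M}$, taking $M'=M$ and using~\eqref{eq:upper} gives
\[
  \left(1-\mathrm{e}^{-1}\right)\suc^{\NS}(W,M)\ \le\ \suc(W,M)\ \le\ \suc^{\NS}(W,M).
\]
For $t>1$, taking $M'=\lceil M\ln t\rceil$ gives the factor $1-1/t$ with at most $\log_2\lceil\ln t\rceil$ extra bits.

We may also start from a nearly optimal code instead of the trivial one.

\begin{corollary}\label{cor:gap}
In either setting, for every channel $W$ and all integers $n,M\ge1$,
\[
  \suc(W,n+1)-\suc(W,n)\ \ge\ \frac1M\Big(\suc^{\NS}(W,M)-\suc(W,n)\Big).
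\]
\end{corollary}

\begin{proof}
The function $T\mapsto1-\max_x\|T_x-W_x\|_{\Tr}$ is concave. Apply it to the mixture in Proposition~\ref{prop:step}, and take suprema over the code and the NS strategy.
\end{proof}

\subsection{Tightness}

For completeness, we include the example of~\cite{CLMW,OFB}.

\begin{lemma}\label{lem:tight}
Let $k\le\ell\le kM$ and $M'\le\ell$ be positive integers. Let the inputs $x$ be the $k$-element subsets of $[\ell]$, and let $W_x$ be uniform on $x$. Then
\[
  \suc^{\NS}(W,M)=1,\qquad
  \suc^{\SR}(W,M')\ \le\ 1-\frac{\binom{\ell-M'}{k}}{\binom{\ell}{k}}
  \ =\ 1-\prod_{r=0}^{M'-1}\left(1-\frac{k}{\ell-r}\right).
\]
\end{lemma}

For $\ell=kM$ and $k\to\infty$, the bound tends to $\alpha_{M'}$. So in the classical setting the factor in Theorem~\ref{thm:main} is optimal for every pair $(M,M')$.

\begin{proof}
The channel $W$ is feasible of size $M$ with $\sigma$ uniform, so Lemma~\ref{lem:box} gives the equality.

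Since $W_x$ is supported on $x$, the success probability of a code is at most the probability that its output lies in $x$, for a uniformly random input $x$. Let Bob draw in advance his answer to each of the $M'$ messages. This list contains the output and is independent of $x$. The set $x$ misses the whole list with probability at least $\binom{\ell-M'}{k}/\binom{\ell}{k}$.
\end{proof}


\section{Simulation of quantum channels}\label{sec:quantum}

Now let $\cW$ be a quantum channel from $A$ to $B$, with Choi matrix $J_{\cW}=\sum_{a,b}\ket{a}\!\bra{b}\otimes\cW(\ket{a}\!\bra{b})$. Sizes still count classical messages. An EA code is defined as before, except that Alice measures a single POVM $\{E^m\}$ on $AK'$. Success probabilities are now one minus the diamond distance, that is, one minus the largest trace distance between outputs over all inputs on $A$ and a reference system. We write $\cT\cpge\cT'$ if $\cT-\cT'$ is completely positive, and we omit identity operators in tensor products.

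An NS strategy of size $M$ consists of completely positive maps $\cN_{i|j}$, for $i,j\in[M]$, such that $\sum_i\cN_{i|j}(\rho)=\Tr[\rho]\,\sigma_j$ for states $\sigma_j$, and $\Tr\circ\,\cN_{i|j}$ is independent of $j$. It synthesizes $\cWt=\sum_i\cN_{i|i}$. The argument of~\eqref{eq:feasible}, applied to Choi matrices, gives $J_{\cWt}\mle M\,\dI\otimes\sigma$ for a state $\sigma$. We again call a channel with this property feasible of size $M$.

\subsection{Rounding}

The one new difficulty is that a rejected test disturbs the input, which the old encoder still needs. Alice therefore performs the test with a strength $\varepsilon$ of her choice.

\begin{proposition}\label{prop:qstep}
Let $\cWt$ be feasible of size $M$, let $\cT$ be synthesized by an EA code of size $n$, and let $0\le\varepsilon\le1$. Then some EA code of size $n+1$ synthesizes a channel
\[
  \cT'\ \cpge\ \frac{\varepsilon(2-\varepsilon)}{M}\,\cWt+\left(1-\frac{\varepsilon}{M}\right)^2\cT.
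\]
\end{proposition}

\begin{proof}
We extend the given code as in Proposition~\ref{prop:step}.

\paragraph{Shared entanglement} The parties add one copy of $\ket{\sigma}_{B'B}$.

\paragraph{Encoding} By feasibility, the outputs of $\cWt$ are supported on the support of $\sigma$, and the operator
\[
  \Lambda=\frac1M\big(\sigma^{-1/2}J_{\cWt}\,\sigma^{-1/2}\big)^{\top}
  =\frac1M\sum_{a,b}\ket{b}\!\bra{a}\otimes\big(\sigma^{-1/2}\,\cWt(\ket{a}\!\bra{b})\,\sigma^{-1/2}\big)^{\top}
\]
on $AB'$ lies between $0$ and $\dI$. Applying~\eqref{eq:steer} to each term gives
\begin{equation}\label{eq:two}
  \Tr_{AB'}\big[\Lambda\,(\rho\otimes\proj{\sigma})\big]=\frac{\cWt(\rho)}{M},
  \qquad
  \bra{\sigma}\Lambda\ket{\sigma}=\frac{\dI_A}{M},
\end{equation}
where the second identity uses $\Tr\cWt(\ket{a}\!\bra{b})=\delta_{ab}$. Alice measures $AB'$ with Kraus operators $L=\dI-\varepsilon\Lambda$ (reject) and $\sqrt{\dI-L^2}$ (accept). If she accepts, she sends $n+1$. Otherwise she runs the old encoder on $A$. Her overall POVM consists of $\dI-L^2$ and the operators $LE^mL$ for $m\in[n]$.

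\paragraph{Decoding} On message $n+1$, Bob outputs his new share. Otherwise he runs the old decoder.

\medskip
Since $\Lambda^2\mle\Lambda$, we have $\dI-L^2\mge\varepsilon(2-\varepsilon)\Lambda$. For every $G\mge0$ on $AB'$, the map $\rho\mapsto\Tr_{AB'}[G(\rho\otimes\proj{\sigma})]$ is completely positive. By~\eqref{eq:two}, acceptance therefore contributes a map that dominates $\varepsilon(2-\varepsilon)\cWt/M$ in the completely positive order.

Rejection contributes $\cT\circ\Phi$, where $\Phi(\rho)=\Tr_{B'B}[L(\rho\otimes\proj{\sigma})L]$. Evaluate this partial trace in an orthonormal basis containing $\ket{\sigma}$. By~\eqref{eq:two}, one of the resulting Kraus operators is $\bra{\sigma}L\ket{\sigma}=(1-\varepsilon/M)\dI_A$. Hence $\cT\circ\Phi\cpge(1-\varepsilon/M)^2\,\cT$.
\end{proof}

\begin{theorem}\label{thm:quantum}
Let $M,M'\ge1$ be integers, and put $\beta_n=n/(n+M-1)$. For every feasible $\cWt$ of size $M$, some EA code of size $M'$ synthesizes a channel $\cT\cpge\beta_{M'}\cWt$. Consequently, in diamond distance, every quantum channel $\cW$ satisfies
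\[
  \suc^{\EA}(\cW,M')\ \ge\ \frac{M'}{M'+M-1}\,\suc^{\NS}(\cW,M).
\]
\end{theorem}

\begin{proof}
With one message, Bob outputs $\sigma$. By feasibility, this channel dominates $\cWt/M=\beta_1\cWt$. To pass from $n$ to $n+1$, apply Proposition~\ref{prop:qstep} with $\varepsilon=M/(n+M)$. The coefficient of $\cWt$ becomes
\[
  \frac{\varepsilon(2-\varepsilon)}{M}+\left(1-\frac{\varepsilon}{M}\right)^2\beta_n
  =\frac{(2n+M)+n(n+M-1)}{(n+M)^2}=\frac{n+1}{n+M}=\beta_{n+1}.
\]
On any input with a reference system, the outputs $\tau$ of $\cT$ and $\widetilde\omega$ of $\cWt$ then satisfy $\tau\mge\beta_{M'}\widetilde\omega$. The second claim follows from~\eqref{eq:transfer}.
\end{proof}

Since the square root is operator monotone, $\tau\mge\beta_{M'}\widetilde\omega$ also bounds the fidelity:
\[
  F(\widetilde\omega,\tau)=\Big(\Tr\sqrt{\widetilde\omega^{1/2}\,\tau\,\widetilde\omega^{1/2}}\Big)^2\ \ge\ \beta_{M'}.
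\]
In \cite[Section~5]{OFB} the messages are quantum. The program there asks for feasibility of size $M^2$, and a message of dimension $M'$ carries $M'^2$ classical messages by superdense coding~\cite{BW}. We thus obtain fidelity at least $M'^2/(M'^2+M^2-1)$ on all inputs, which contains the bound $M'^2/(M'^2+M^2)$ proved there. For the identity channel in dimension $d$, which is feasible of size $d^2$, our code is a port-based teleportation scheme~\cite{IH}. In that case $\beta_n=n/(n+d^2-1)$ is the fidelity bound known for that task~\cite{BK}.


\section{Conclusion}

For classical and CQ channels, the factor $1-(1-1/M)^{M'}$ comes from repeating one step, which moves the synthesized channel a fraction $1/M$ of the way to the non-signaling one. For quantum inputs the step has to be damped, and it yields $M'/(M'+M-1)$ instead. We do not settle two questions of~\cite{OFB}: whether $1-\mathrm{e}^{-1}$ can be reached for all quantum channels, and whether it is optimal for CQ channels with entanglement assistance.


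\appendix

\section{Deferred proof}

The following converse to~\eqref{eq:feasible} is known~\cite{CLMW,DW,OFB}. It shows that the meta-converse programs have value exactly $\suc^{\NS}$. We use it only in Lemma~\ref{lem:tight}.

\begin{lemma}\label{lem:box}
In either setting of Section~\ref{sec:cq}, every feasible channel $\Wt$ of size $M$ is synthesized by an NS strategy of size $M$.
\end{lemma}

\begin{proof}
If $M=1$, comparing traces gives $\Wt_x=\sigma$, and we take $N(1|x,1)=\sigma$. Otherwise put
\[
  N(i|x,i)=\frac{\Wt_x}{M},\qquad
  N(i|x,j)=\frac{1}{M-1}\left(\sigma-\frac{\Wt_x}{M}\right)\quad\text{for }i\ne j.
\]
These operators are positive, each has trace $1/M$, and their sum over $i$ is $\sigma$. They therefore form an NS strategy, and $\sum_iN(i|x,i)=\Wt_x$.
\end{proof}

\end{document}
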